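# The cost of reducing metarules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Metarules are second-order Horn clauses that tell an inductive logic programming system which clauses it may build. Cropper and Tourret showed that entailment reduces the metarules of a given arity to a finite set but can lose expressivity, whereas derivation reduction keeps expressivity but need not give a finite set. We determine how far a set of metarules can be reduced by *any* method that keeps expressivity. Let $\mathcal F$ be the set of connected Datalog metarules of arity at most $a$ with at most $m$ body literals, for fixed $a\ge2$. To replace $\mathcal F$ by $k$ metarules of arity at most $b$, where $a\le b\le m$ and $k$ lies between a constant and $|\mathcal F|$, the necessary and sufficient body size is

$$\Theta\left(\frac mb+\frac{\log(|\mathcal F|/k)}{b\log b}\right).$$

The coefficient of the second term tends to exactly 2 as $b$ grows. The lower bound allows recursion, constants, and unlimited predicate invention. It implies that every derivation reduction of $\mathcal F$ has $|\mathcal F|^{1-o(1)}$ members. By contrast, a constant number of metarules of arity at most $a$ suffice with body size $\Theta(m\log m)$, and this order is optimal.

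## 1 Introduction

In meta-interpretive learning (MIL) [11], a form of inductive logic programming, a hypothesis is built by substituting predicate symbols into *metarules*. With $r$ predicate symbols and $k$ metarules of body size at most $s$, there are at most $r^{s+1}k$ candidate clauses [5, Theorem 1]. A user therefore wants few and short metarules that can still express the programs of interest.

Cropper and Tourret [5] approach this problem by deleting redundant metarules. They observe that deleting entailed metarules can make simple relations unlearnable. They therefore study *derivation reduction*, which deletes a metarule only if SLD-resolution can recover it. Some metarules cannot be recovered from shorter ones of the same arity, such as:

$$P(A,B)\leftarrow Q(A,C),R(A,D),S(B,C),T(B,D),U(C,D)$$

They ask whether their negative results can be overcome, for instance with special metarules, and they leave the optimal choice of metarules open.

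There is room for improvement, because a learner can do more with a metarule than resolve it. Suppose that $dom$ holds of every constant in the background knowledge, and that the learner invents two predicates:

$$eq(A,A)\leftarrow dom(A)\qquad\qquad any(A,B)\leftarrow dom(A),dom(B)$$

Substituting $eq$ or $any$ for $U$ makes the metarule above behave as one of:

$$P(A,B)\leftarrow Q(A,C),R(A,C),S(B,C),T(B,C)$$
$$P(A,B)\leftarrow Q(A,C),R(A,D),S(B,C),T(B,D)$$

Neither clause is derivable from that metarule, since SLD-resolution without facts never shortens a body. The literal $U(C,D)$ acts as a switch. A long metarule with many switches can thus replace many short metarules, and literals of higher arity make better switches.

In this paper, we find the exact rate of this exchange. Let $\mathcal F$ be the set of connected Datalog metarules of arity at most $a$ and body size at most $m$. Up to lower-order terms, $k$ metarules of large arity $b=m^{o(1)}$ and body size $s$ can express $\mathcal F$ precisely when

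$$\log k+\tfrac12\,sb\log b\ \ge\ \log|\mathcal F|.$$

In other words, doubling the number of metarules is worth one bit, and an extra argument position is worth $\frac12\log b$ bits.

### 1.1 Contributions

- We define a semantic form of reduction that includes derivation reduction (Section 3).
- We prove a lower bound that relates the number, arity, and body size of the metarules (Section 4).
- We construct metarules that meet this bound, and we count the relevant fragments to within a factor $2^{O(m)}$ (Section 5).
- We obtain the tight trade-off for the Datalog, singleton-free, and duplicate-free fragments of [5] (Theorem 3), and deduce that derivation reduction shrinks them by at most a factor $2^{O(m)}$ (Section 6).

## 2 Related work

### 2.1 Reduction of metarules

Cropper and Muggleton [4] reduce metarules by entailment. The closest work is that of Cropper and Tourret [5], who compute reductions for arity at most two and body size at most five. They prove that the connected dyadic fragment has no finite derivation reduction, and that for arity $a$ body size $a^2+a-2$ is not enough. Glanois et al. [7] analyse the clauses generated by a small fixed set of templates. To our knowledge, no earlier work determines how the necessary *number* of metarules grows with $m$, or how that number trades against their size.

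Tourret and Cropper [16] reduce the connected fragment to two body literals when first-order variables may afterwards be unified. Patsantzis and Muggleton [13] likewise generate metarules by specialising very general ones. These results are consistent with ours. As in the MIL problem of [5], we count different patterns of first-order variables as different metarules.

### 2.2 Datalog and treewidth

Our lower bound uses canonical databases [3] and the tree structure of Datalog proofs. The known link between Datalog and treewidth (see [6]) accounts for the term $m/b$, which we do not regard as new. Treewidth does not depend on $k$, so it cannot give the second term.

### 2.3 Universal networks

Counting the settings of a network goes back to Shannon [15]. The idea of one programmable object that simulates all smaller ones underlies Beneš networks [1] and Valiant's universal circuits [17]. Substituting $eq$ and $any$ corresponds to contracting and deleting edges. Our universal metarule is therefore related to minor-universal graphs built by permutation routing [2, 8], and our counting step to the counting of minors in [10].

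We also need networks with large switches (Lemma 1). We use them only as a tool and prove what we need in Appendix A. Wilson et al. [18] use one balancing hop, a direct route, and a fallback route in a different network model. Our balancing hop is an extractor in the sense of [12].

## 3 Semantic reduction

### 3.1 Preliminaries

We fix $a\ge2$. Constants hidden in asymptotic notation depend only on $a$, and $O(\cdot)$ terms may have either sign. Logarithms are binary and $[n]=\{1,\dots,n\}$. We write

$$H=(a-1)\,m\log m-a\,m\log\log m,\qquad \varepsilon(x)=\frac{\log\log 4x}{\log x}.$$

For $x\ge2$, the function $\varepsilon$ decreases to 0.

All clauses are definite and function-free, and all literals have positive arity. Following [5], $\mathcal M^b_s$ is the set of metarules with arity at most $b$ and between 1 and $s$ body literals. We consider three nested fragments of $\mathcal M^a_m$:

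- $\mathcal D^a_m$ contains the metarules that are *Datalog* (each head variable occurs in the body) and *connected* (the literals, including the head, cannot be split into two non-empty sets with no common variable).
- $\mathcal K^a_m\subseteq\mathcal D^a_m$ contains those in which each first-order variable occurs at least twice.
- $\mathcal U^a_m\subseteq\mathcal K^a_m$ contains those in which no literal repeats a variable.

Members of these three fragments contain only variables, and their predicate variables are distinct. We count them up to renaming variables and reordering the body. Throughout, $\mathcal F$ is any set with $\mathcal U^a_m\subseteq\mathcal F\subseteq\mathcal D^a_m$.

### 3.2 The reduction problem

We first say which programs a set of metarules permits:

**Definition 1 ($T$-program).** An *instance* of a metarule is obtained by replacing its predicate variables with predicate symbols, and possibly some of its first-order variables with constants. A *$T$-program* is a finite set of instances of members of $T$.

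A $T$-program may be recursive and may use any number of invented predicates. We allow constants so that the lower bound covers existentially quantified arguments, such as $R$ in the *curry* metarule $P(A,B)\leftarrow Q(A,B,R)$. Our constructions use neither constants nor recursion.

**Definition 2 (Expression).** A *target* of $C\in\mathcal D^a_m$ is a constant-free instance $c$ of $C$ whose head predicate does not occur in its body. A program $\Pi$ *defines* $c$ if, for every finite set $B$ of ground atoms over the body predicates of $c$, the sets $\Pi\cup B$ and $\{c\}\cup B$ entail the same ground atoms of the head predicate. A set $T$ *expresses* $C$ if each target of $C$ is defined by some $T$-program. It expresses $\mathcal F$ if it expresses each member of $\mathcal F$.

**Definition 3 (Optimal body size).** We denote by $s(\mathcal F,b,k)$ the least $s$ such that some $T\subseteq\mathcal M^b_s$ with $|T|\le k$ expresses $\mathcal F$.

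We do not require $T\subseteq\mathcal F$. A derivation reduction of $\mathcal F$ is an irredundant subset from which each member of $\mathcal F$ is derivable by SLD-resolution. It is a special case:

**Proposition 1 (Derivation implies expression).** Every derivation reduction $T$ of $\mathcal F$ expresses $\mathcal F$.

*Proof.* Let $c$ be a target of $C\in\mathcal F$. A derivation of $C$ arranges copies of members of $T$ in a tree. Give each resolved pair of literals a fresh predicate symbol, and give the other literals the symbols that they have in $c$. In the resulting $T$-program, each fresh symbol has one defining clause and one use. Unfolding these symbols gives $c$. ∎

### 3.3 Graphs and networks

An *$N$-network* is a directed acyclic multigraph with $N$ inputs and $N$ outputs, each incident with one edge, in which every bijection from inputs to outputs can be realised by edge-disjoint paths. The other vertices are *switches*. The *degree* of a vertex counts its incoming and outgoing edges. The *cost* of a network is the sum of the in-degrees of its switches.

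We use three known results:

- **Expanders** (see [9]). There is a $\gamma>0$ such that, for every $n$, some graph $G_n$ on $[n]$ with $O(n)$ edges has the following property. Each set $W$ of at most $n/2$ vertices has at least $\gamma|W|$ neighbours outside $W$.
- **Beneš networks** [1]. For every $N$ there is an $N$-network with degree at most 4 and cost $O(N\log 2N)$.
- **Superconcentrators** [14]. For every $N$ there is a directed acyclic graph with $N$ inputs, $N$ outputs, $O(N)$ edges, and degree at most 16, in which any $j$ inputs can be joined to any $j$ outputs, in some order, by vertex-disjoint paths.

Beneš networks suffice for our results when $b$ is fixed. For growing $b$ we use the following lemma, proved in Appendix A:

**Lemma 1 (Networks with large switches).** For all $\Delta\ge20$ and $N\ge1$, there is an $N$-network with degree at most $\Delta$ and cost at most

$$\bigl(1+O(\varepsilon(\Delta))\bigr)\frac{N\log N}{\log\Delta}+O(N).$$

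## 4 Lower bound

We cannot simply count $T$-programs, because there are infinitely many. We instead construct clauses for which almost all the structure must come from one application of one metarule.

### 4.1 Hard clauses

Let $n>a$ and let $q$ be a predicate symbol of arity $a$. A literal $q(X_{i_1},\dots,X_{i_a})$ is *increasing* if $1\le i_1<\dots<i_a\le n$. Let $S_n$ consist of:

- the *path literals* $q(X_i,\dots,X_{i+a-1})$ for $1\le i\le n-a+1$;
- for each edge $\{i,j\}$ of $G_n$, one increasing literal containing $X_i$ and $X_j$.

Then $|S_n|\le c_0n$ for some constant $c_0$.

**Definition 4 (Hard clause).** A *hard clause* on $n$ variables has head $p(X_1,X_n)$, and its body is a set of increasing literals that includes $S_n$.

A hard clause with at most $m$ body literals is a target of a member of $\mathcal U^a_m$. Hard clauses are also *rigid*: a substitution that maps each path literal to an increasing literal is strictly increasing on $[n]$, so it is the identity. In particular, different hard clauses come from different metarules.

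**Lemma 2 (Number of hard clauses).** Let $m$ be large and $n=\lfloor m/\log m\rfloor$. There are at least $2^{H-O(m)}$ hard clauses with $n$ variables and $m$ body literals.

*Proof.* Let $\sigma=|S_n|=O(m/\log m)$. We choose $m-\sigma$ of the $\binom na-\sigma$ remaining increasing literals. Since $\binom xy\ge(x/y)^y$, the logarithm of the number of choices is at least

$$(m-\sigma)\bigl(a\log n-\log m-O(1)\bigr)=H-O(m).\qquad∎$$

### 4.2 Proof trees

A sequence $(V_0,\dots,V_s)$ of subsets of $[n]$ *covers* a hard clause if each body literal has all its indices in a single $V_j$. We show that each metarule gives rise to few covers, and that their sets are small:

**Lemma 3 (Covers).** Let $T\subseteq\mathcal M^b_s$ with $b\ge2$. Put $\ell=(s+1)b$ and $\beta=1+1/\gamma$. There is a family of at most $|T|\,b^{\ell/2}\,2^\ell\,\ell^n$ sequences $(V_0,\dots,V_s)$, with all $|V_j|\le\beta b$, such that each hard clause on $n$ variables that is defined by a $T$-program is covered by a member of the family.

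*Proof.* We regard a constant written in a metarule as a variable that its instances replace by that constant. Let the $T$-program $\Pi$ define the hard clause $c$.

*Step 1: locating $c$ in a proof tree.* Let $B$ be the body of $c$ with the variables $X_i$ replaced by distinct constants $x_i$ that do not occur in $\Pi$. Then $p(x_1,x_n)$ has a finite ground proof tree from $\Pi\cup B$. Each node applies a clause of $\Pi$. Each of its body literals either matches the head of a child or is a *leaf literal*, whose value is in $B$.

Give each node a separate copy of its metarule. Whenever a body literal matches the head of a child, identify their corresponding arguments. These identifications partition the variables into *classes*, and all variables in a class have the same value. A class is *bound* if one of its variables was replaced by a constant in forming the relevant clause of $\Pi$.

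Give each unbound class its own new constant as its value. The result is again a proof tree for a $p$-atom, now from $\Pi\cup B'$, where $B'$ is the set of new values of the leaf literals. Since $\Pi$ defines $c$, some substitution $g$ maps the body of $c$ into $B'$.

Let $h$ send each new constant to the old value of its class and fix the constants of $\Pi$. Then $h(B')\subseteq B$, so rigidity gives $h(g(X_i))=x_i$. Hence the $g(X_i)$ are the new constants of distinct classes $K_1,\dots,K_n$. For each body literal $q(X_{i_1},\dots,X_{i_a})$ of $c$, some leaf literal has its arguments in $K_{i_1},\dots,K_{i_a}$.

*Step 2: choosing a node.* For each $i$, place a mark on one node that has a variable in $K_i$. Choose a node $t$ whose removal leaves components with at most $n/2$ marks each. Every finite tree has such a node.

Let $M=A_0\leftarrow A_1,\dots,A_{s'}$ be the copy of the metarule at $t$. *Branch $j$* is the component attached to $t$ through $A_j$, and is empty if there is none. Define

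$$V_j=\{i: K_i\text{ contains a variable of }A_j\text{ or of a node in branch }j\},$$

and put $V_j=\emptyset$ for $s'<j\le s$. Each leaf literal is some $A_j$ or lies in a branch, so this sequence covers $c$.

At most $b$ of the classes $K_i$ meet $A_j$. Let $W$ be the set of $i\in V_j$ such that $K_i$ does not meet $A_j$. These classes lie entirely within branch $j$, so $|W|\le n/2$. If $i'$ is a neighbour in $G_n$ of some $i\in W$, then a leaf literal meets both $K_i$ and $K_{i'}$. That literal lies in branch $j$, so $i'\in V_j$. Thus $\gamma|W|\le|V_j\setminus W|\le b$, and $|V_j|\le\beta b$.

*Step 3: counting the sequences for a given $M$.* Call a variable of $M$ *shared* if it occurs in at least two literals of $M$. Call two variables of $M$ *adjacent* if they belong to the same class and occur in a common literal.

A sequence of identifications that leaves $t$ through $A_j$ can return only through $A_j$. Any two variables of $M$ in the same class are therefore joined by a chain of adjacent variables. In a shortest chain, every intermediate variable is shared, since otherwise it could be skipped.

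It follows that the partition of the shared variables into classes is described by a rooted forest, in which each non-root points to an adjacent shared variable. A variable $v$ that occurs in $d_v$ literals has at most $bd_v$ choices, including that of being a root. There are at most $\ell/2$ shared variables, and $\sum_v d_v\le\ell$. The number of partitions is thus at most

$$\prod_v bd_v\le b^{\ell/2}2^{\ell}.$$

Given this partition, one further item for each $i$ determines which sets $V_j$ contain $i$:

- If $K_i$ contains a shared variable, we record one. Then $i\in V_j$ if and only if $A_j$ contains a shared variable of $K_i$. Indeed, if $i\in V_j$ then $K_i$ meets $A_j$. If it does so in an unshared variable, the next variable on a shortest chain to the recorded variable is shared and lies in $A_j$.
- Otherwise $i$ belongs to exactly one $V_j$, and we record $j$. Indeed, if $K_i$ has no variable of $M$, it lies in one branch. If it has such variables, they are unshared and pairwise adjacent, so $K_i$ meets only one literal of $M$.

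There are at most $\ell/2+s+1\le\ell$ possibilities for each $i$, which gives the bound. ∎

We now combine the two lemmas:

**Theorem 1 (Lower bound).** Let $a\le b\le m$. If a set of at most $k$ metarules in $\mathcal M^b_s$ expresses $\mathcal U^a_m$, then $sb=\Omega(m)$ and

$$\log k+\tfrac12\,sb\,(\log b+4)\ \ge\ H-O(m\log b).$$

*Proof.* We may assume that $m$ is large. For the first claim, take $n=\lfloor m/c_0\rfloor$ and the hard clause with body $S_n$. A cover contains every index, so Lemma 3 gives $n\le(s+1)\beta b$.

The second claim is immediate if $\ell=(s+1)b>m^2$. Otherwise take $n=\lfloor m/\log m\rfloor$, so that $n\log\ell\le2m$. Put $m'=m-|S_n|$. A sequence from Lemma 3 admits at most $(s+1)(\beta b)^a$ literals. The number of hard clauses with $m$ body literals that it covers is therefore at most

$$\frac{\bigl((s+1)(\beta b)^a\bigr)^{m'}}{m'!}\le e^{s+1}(\beta b)^{am}\le2^\ell(\beta b)^{am}.$$

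All the clauses of Lemma 2 must be covered, so

$$H-O(m)\le\log k+\tfrac12\ell\log b+2\ell+2m+am\log(\beta b).$$

The claim follows because $\ell=sb+b$ and $b\le m$. ∎

Note that the proof needs only targets with a single background predicate.

## 5 Upper bound

We first show how to turn a system of switches into a metarule. We then give one construction for very few metarules and another for the rest of the range. In this section $a\le b\le m$ and $\Delta=\max(20,a,\lfloor b/\log b\rfloor)$.

### 5.1 Tables and schemes

**Definition 5 (Table).** A *table* of $C\in\mathcal D^a_m$ is obtained as follows. Extend each argument list to length $a$ by appending copies of one of its arguments. The head gives the *head row*. The body literals, repeated if necessary, give $m$ *body rows*. The body rows, and the entries within each body row, may be put in any order. The $n$ first-order variables of $C$ are numbered $1,\dots,n$ in any way.

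**Definition 6 (Scheme).** A *scheme* consists of a head tuple and $m$ body tuples, each of $a$ variables, together with a list of *cells*, each a set of at most $\Delta$ variables. Its *size* is the total length of the tuples and cells. A *setting* is a set of equations, each between two variables of a common cell. The scheme *realises* a table if, under some setting, two positions of the tuples hold equated variables exactly when the table has equal entries in those positions.

Here "equated" refers to the equivalence relation generated by the setting.

Let $\mathcal A_b\subseteq\mathcal D^b_2$ consist of $\mathcal D^a_1$ and the following metarules, whose heads have arity $b$:

| Name | Metarule |
|---|---|
| Diagonal | $P(X,\dots,X)\leftarrow Q(X)$ |
| Shift | $P(X_2,\dots,X_b,Y)\leftarrow Q(X_1,\dots,X_b),R(Y)$ |
| Swap | $P(X_2,X_1,X_3,\dots,X_b)\leftarrow Q(X_1,\dots,X_b)$ |
| Rotate | $P(X_2,\dots,X_b,X_1)\leftarrow Q(X_1,\dots,X_b)$ |
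| Test$_r$, for $r\in[a]$ | $P(X_1,\dots,X_b)\leftarrow Q(X_1,\dots,X_b),R(X_1,\dots,X_r)$ |

Put $k_0=|\mathcal D^a_1|+a+5$. Then $|\mathcal A_b|\le k_0-1$, and $k_0$ depends only on $a$.

**Lemma 4 (From schemes to metarules).** For each scheme of size $z$ there is a metarule $M\in\mathcal D^b_s$, with

$$s\le\bigl(1+O(\varepsilon(b))\bigr)\,z/b+O(m/b),$$

such that $\mathcal A_b\cup\{M\}$ expresses every $C\in\mathcal D^a_m$ that has a table realised by the scheme.

*Proof.* The head of $M$ carries the head tuple. To form the body, we pack all the cells and all $m+1$ tuples into argument lists of length at most $b$, without splitting any of them.

If $\Delta\le b/2$, we pack greedily. All lists but the last are longer than $b-\Delta$, so there are at most $(1+2\Delta/b)z/b+1$ lists, where $\Delta/b=O(\varepsilon(b))$. If $\Delta>b/2$, then $b$ and $\Delta$ are bounded in terms of $a$. In that case we replace each cell by its two-element subsets and use one list for each cell or tuple. This gives $O(z)=O(\varepsilon(b)z/b)$ lists.

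Extend each list to length $b$ by repetition and give it its own predicate variable. The metarule is Datalog because the head tuple was packed. Delete the connected components that contain no tuple, since they have no effect on which tables are realised. Join the remaining components, of which there are at most $m+1$, with at most $\lceil m/(b-1)\rceil$ further literals of arity $b$. This completes $M$.

Now let $c$ be a target of $C$. For each body predicate $q$ of $c$ and each argument position $i$, take the clause $dom(X_i)\leftarrow q(X_1,\dots,X_r)$. Also take $eq(X,X)\leftarrow dom(X)$. These clauses are instances of members of $\mathcal D^a_1$.

One use of Diagonal and $b$ uses of Shift define the relation $dom^b$. Swap and Rotate generate all permutations of the arguments. With Test, we can therefore restrict $dom^b$ by any conjunction of $eq$-atoms and background atoms, each applied to distinct argument positions. Each step uses a fresh invented predicate.

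Fix a setting that realises a table of $C$. Instantiate each body literal of $M$ by the restriction of $dom^b$ that imposes the equations in its cells and, on each of its body tuples, the corresponding literal of $c$. Instantiate the head by a fresh symbol $p'$. Finally, add $p(X_1,\dots,X_r)\leftarrow p'(X_1,\dots,X_a)$, where $p$ is the head predicate of $c$ and $r$ is its arity.

Unfolding this program and eliminating the equations gives $c$ with some additional $dom$-atoms. If the variable of such an atom occurs in a background atom, then the $dom$-atom is implied. Otherwise the variable occurs only in $dom$-atoms, and these can be satisfied whenever the body of $c$ can. So the program defines $c$. ∎

These programs use the body predicates of $c$ only in clause bodies. They can therefore replace the clauses of any program over $\mathcal D^a_m$, recursive or not, one clause at a time.

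To use a network in a scheme, we label its edges with variables and make one cell from the edges at each switch. Equating consecutive edges along a path equates its first and last labels. The degrees of the switches sum to at most twice the cost plus $N$. By Lemma 1 and the choice of $\Delta$, an $N$-network thus contributes at most

$$\bigl(2+O(\varepsilon(b))\bigr)\frac{N\log N}{\log b}+O(N)\tag{1}$$

to the size of the scheme.

### 5.2 A universal scheme

Routing all $am$ body positions would be wasteful. The order of the body literals is irrelevant, and this lets us save one column:

**Lemma 5 (Universal scheme).** There is a scheme of size at most $\bigl(2+O(\varepsilon(b))\bigr)(a-1)m\log m/\log b+O(m)$ that realises a table of every member of $\mathcal D^a_m$.

*Proof.* Put a distinct variable $Y_u$ in each of the $am+a$ positions $u$. Call a position a *source* unless it is the first position of a body row. There are $N=(a-1)m+a$ sources.

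Take an $N$-network and label its input edges by the variables $Y_u$ of the sources. Attach its output edges to $N$ of the inputs of a superconcentrator with $am+a$ inputs. Add one outgoing edge at each output of the superconcentrator, and label these edges by the variables $Y_u$ of all the positions. Label all other edges with fresh variables.

Make one cell for each switch and for each vertex of the superconcentrator. For each two consecutive body rows, add a cell containing their first variables. The size bound follows from (1).

Given $C$, choose a table whose body rows are sorted by their first entries. Use the two-element cells to equate consecutive equal first entries. For each variable of $C$, list the sources that hold it, followed by one non-source that holds it if there is one. It remains to equate each listed position with its successor.

These requirements form a partial injection from sources to positions. The superconcentrator joins the right number of its attached inputs to the required outputs. The network then joins each source to the appropriate input. The resulting paths are edge-disjoint and their inner edges have fresh labels, so they impose exactly the required equations. ∎

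### 5.3 Frames

With more metarules, each of them can have part of its wiring fixed in advance:

**Definition 7 (Frame).** A *frame* consists of a number $n$, a head row in $[n]^a$, a partition of the $am$ body positions into *groups*, and, for each group $G$, a multiset of $|G|$ elements of $[n]$. A table *fits* the frame if it has that head row and its entries in each group form the given multiset. The *weight* of the frame is $\sum_G|G|\log|G|$.

**Lemma 6 (From frames to schemes).** For each frame of weight $W$, some scheme of size at most $\bigl(2+O(\varepsilon(b))\bigr)W/\log b+O(m)$ realises all the tables that fit it.

*Proof.* Take variables $X_1,\dots,X_n$, and form the head tuple from the head row. For each group $G$, take a $|G|$-network. Label its input edges by variables $X_i$ according to the multiset, and label its other edges by fresh variables. Put the labels of its output edges in the positions of $G$.

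Edge-disjoint paths realise any arrangement of the multiset and never equate two different $X_i$. The size bound follows by summing (1) over the groups. ∎

We show that a few frames of nearly optimal weight account for the whole fragment:

**Lemma 7 (Normal form).** For large $m$, there is a family of $2^{O(m)}$ frames, each of weight at most $H+O(m)$, such that each member of $\mathcal D^a_m$ has a table that fits one of them.

*Proof.* Given $C$, choose the table whose body, read row by row, is lexicographically least. All $n\le am$ variables occur in the body because $C$ is Datalog. By minimality:

1. each body row is non-decreasing;
2. the body rows are in lexicographic order;
3. the first occurrences of $1,\dots,n$ in the body appear in that order.

Let $L=\min(n,\lceil n^2/m\rceil)$. Cut $[n]$ into consecutive intervals of length $L$, the last possibly shorter. We record:

- $n$ and the head row;
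- for each body row, its first entry and the interval that contains its second entry;
- the set of positions of first occurrences;
- the set of body rows whose first two entries are equal.

By property 2, the second item is a non-decreasing sequence of length $m$ over an ordered set of size $n\lceil n/L\rceil\le2am$. There are therefore $2^{O(m)}$ records.

Call a body position *fixed* if it is in column 1, or is a first occurrence, or is in column 2 and has the same entry as column 1. The record determines the entries at the fixed positions.

At least $n/2$ fixed positions lie outside column 1. To see this, suppose that $v$ first occurs in column 1. By properties 1 and 3, the next entry is either $v$ or the first occurrence of $v+1$, so its position is fixed. Assign $v$ to that position, and assign every other variable to its own first occurrence. Each position receives at most two variables.

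We now form the groups. Each fixed position is a group by itself. For each interval $I$, take the other positions of column 2 whose entry lies in $I$. Cut them, in order, into groups of size $|I|$, with at most one smaller group. Cut the remaining positions of columns $3,\dots,a$ in the same way, using $I=[n]$.

The record determines these groups. A group with range $I$ has at most $4^{|I|}$ possible multisets, and the sum of $|I|$ over these groups is at most $am+2n$. Hence only $2^{O(m)}$ frames arise. Since $L\le n$, each has weight

$$W\le m\log L+(a-2)m\log n-\tfrac n2\log L.$$

If $n\le m/\log m$, then $L\le2m/\log^2m$, and so $W\le H+m$. Otherwise write $n=xm/\log m$ with $x>1$. For large $m$ we have $\sqrt m\le L\le2x^2m/\log^2m$, and so

$$W\le H+m\,(1+a\log x-x/4)\le H+O(m).\qquad∎$$

The normal form also gives the size of the fragments:

**Proposition 2 (Fragment size).** $\log|\mathcal F|=H+O(m)$.

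*Proof.* We may assume that $m$ is large. Lemma 2 gives the lower bound. For the upper bound, at most $\prod_G|G|!\le2^W$ tables fit a frame of weight $W$. A metarule is recovered from its table by a bounded number of choices per row: whether to keep the row, and which positions to read in which order. Lemma 7 now gives $|\mathcal D^a_m|\le2^{H+O(m)}$. ∎

We can exchange the weight of the frames for their number:

**Lemma 8 (Refinement).** There is a constant $c_1$ such that the following holds for large $m$ and all $\theta\in[0,1]$. There is a family of at most $2^{(1-\theta)H+c_1m}$ frames, each of weight at most $\theta H+c_1m$, such that each member of $\mathcal D^a_m$ has a table that fits one of them.

*Proof.* Take a frame of weight $W$ from Lemma 7. Cut each group of size $g$, in a fixed way, into at most $2g^{1-\theta}$ pieces of size at most $2g^\theta$. Its multiset can be distributed among the pieces in at most $(2g^{1-\theta})^g$ ways. With the pieces as groups, we obtain at most $2^{(1-\theta)W+am}$ frames, each of weight at most $\theta W+am$. Every table that fits the original frame fits one of these. ∎

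We now assemble the constructions. From here on, we write

$$\Lambda=\max\bigl(0,\ \log(|\mathcal F|/k)\bigr).$$

**Theorem 2 (Upper bound).** Let $a\le b\le m$ and $k\ge k_0$. Some set of at most $k$ metarules in $\mathcal D^b_s$ expresses $\mathcal D^a_m$, where

$$s\le\bigl(2+O(\varepsilon(b))\bigr)\frac{\Lambda}{b\log b}+O\!\left(\frac mb\right).$$

*Proof.* For bounded $m$, Lemmas 4 and 5 suffice, so let $m$ be large. Besides $\mathcal A_b$, we may use $k'=k-k_0+1\ge k/k_0$ metarules.

Suppose that $\log k'\ge c_1m$. Apply Lemma 8 with

$$\theta=\max\left(0,\ 1-\frac{\log k'-c_1m}{H}\right).$$

We obtain at most $k'$ frames. By Proposition 2, each has weight at most $\Lambda+O(m)$. Lemmas 6 and 4 turn each frame into a metarule of the required body size.

Suppose instead that $\log k'<c_1m$. Then $\Lambda\ge H-O(m)$, so

$$(a-1)m\log m\le\bigl(1+O(\varepsilon(m))\bigr)\Lambda.$$

Since $\varepsilon(m)\le\varepsilon(b)$, the single metarule given by Lemmas 5 and 4 has the required body size. ∎

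## 6 The trade-off

The two bounds match:

**Theorem 3 (Number, arity, and body size).** Let $\mathcal U^a_m\subseteq\mathcal F\subseteq\mathcal D^a_m$, let $a\le b\le m$, and let $k\ge k_0$. Then

$$s(\mathcal F,b,k)=\Theta\!\left(\frac mb+\frac{\Lambda}{b\log b}\right)$$

and

$$s(\mathcal F,b,k)=\bigl(2+O(\varepsilon(b))\bigr)\frac{\Lambda}{b\log b}+O\!\left(\frac mb\right).$$

*Proof.* Theorem 2 gives both upper bounds. Theorem 1 and Proposition 2 give

$$s(\mathcal F,b,k)\ge\frac{2\Lambda}{b(\log b+4)}-O\!\left(\frac mb\right),$$

which proves the second statement. Adding a suitable multiple of the bound $s(\mathcal F,b,k)=\Omega(m/b)$ from Theorem 1 proves the first. ∎

We also obtain a limit on derivation reduction, whatever algorithm and resolution depth are used:

**Corollary 1 (Size of derivation reductions).** Every derivation reduction of $\mathcal D^a_m$, $\mathcal K^a_m$, or $\mathcal U^a_m$ retains at least a $2^{-O(m)}$ fraction of the fragment. It therefore has $2^{H+O(m)}=m^{(a-1-o(1))m}$ members. The same holds for every subset of the fragment that expresses it.

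*Proof.* Apply Proposition 1, Theorem 1 with $b=a$ and $s=m$, and Proposition 2. ∎

Finally, we return to the bound $r^{s+1}k$ on the number of candidate clauses, in the dyadic setting that is usual in MIL:

**Corollary 2 (Dyadic hypothesis spaces).** If $k$ metarules in $\mathcal M^2_s$ express $\mathcal U^2_m$ and $r\ge32$, then $r^{s+1}k\ge|\mathcal D^2_m|\,2^{-O(m)}$.

*Proof.* For $a=b=2$, Theorem 1 gives $\log k+5s\ge H-O(m)$. Apply Proposition 2. ∎

For fixed $r\ge32$, the unreduced fragment gives a bound of $m^{(1-o(1))m}$. No choice of dyadic metarules improves it by more than a factor $2^{O(m)}$ without losing expressivity.

### 6.1 Summary

The table shows the main cases of Theorem 3. Here $\kappa\in[0,1)$ is fixed and $m$ tends to infinity.

| Number of metarules $k$ | Arity $b$ | Optimal body size |
|---|---|---|
| at least $\lvert\mathcal F\rvert\,2^{-O(m)}$ | fixed | $\Theta(m)$ |
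| $k_0+\lfloor\lvert\mathcal F\rvert^\kappa\rfloor$ | fixed | $\Theta(m\log m)$ |
| $k_0+\lfloor\lvert\mathcal F\rvert^\kappa\rfloor$ | $b\to\infty$ and $b=m^{o(1)}$ | $(2+o(1))(1-\kappa)(a-1)\dfrac{m\log m}{b\log b}$ |
| any $k\ge k_0$ | $m^{\Omega(1)}\le b\le m$ | $\Theta(m/b)$ |

For instance, at fixed arity, going from a constant number of metarules to $|\mathcal F|^{0.99}$ of them shortens their bodies by at most a constant factor.

## 7 Conclusions and further work

We have determined how far the Datalog fragments of Cropper and Tourret can be reduced without losing expressivity. If the metarules may not grow, then neither derivation reduction nor any other method saves more than a factor $2^{O(m)}$ out of $m^{(a-1-o(1))m}$. If their bodies may grow by a logarithmic factor, then a constant number of metarules suffice. Theorem 3 gives the whole trade-off between these extremes, with the sharp constant for large arity.

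### 7.1 Limitations and future work

For fixed $b$, our bounds agree only up to a constant factor. The exact coefficient of $m\log m$ for dyadic metarules is open.

The lower bound concerns function-free programs that are correct for every finite set of background facts. It covers the *curry* metarule when the extra argument is bound to a symbol. It does not cover function symbols, higher-order background definitions, or correctness on just one database.

Our results concern expressivity and do not bound learning times. The constructions use many invented predicates, and we do not claim that they speed up a learner. A natural next step is to add the number of clauses in the learned program as a fourth parameter.

## Appendix A: Networks with large switches

We first build networks of moderate depth, and then use them as the switches of larger networks.

**Lemma 9 (One level).** There are absolute constants $r_0$ and $c$ with the following property. Let $r\ge r_0$, $\lambda=\log r$, and $r<N\le2^{\lambda^4}$. There is an $N$-network with at most

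$$\left((1+c\,\varepsilon(r))\frac{\log N}{\lambda}+c\right)\frac Nr$$

*large* switches, each of in-degree and out-degree at most $r$. Its other switches have degree at most 20 and total in-degree at most $cN$.

*Proof.* All estimates below hold for sufficiently large $r$.

*Parameters.* Put

$$\delta=\lambda^{-8},\qquad \mu=\lfloor(1-1/\lambda)r\rfloor,\qquad \rho_*=\lfloor r/\lambda^{33}\rfloor,\qquad d=\lceil\rho_*/\delta^2\rceil.$$

Then $\rho_*\le d\le\delta^2\mu$. Also put

$$J_0=\lceil N/\mu\rceil,\qquad \tau=\lceil\log J_0/\log\rho_*\rceil,\qquad \rho=\lceil J_0^{1/\tau}\rceil,\qquad J=\rho^\tau.$$

Then $1\le\tau\le2\lambda^3$ and $\rho\le\rho_*$. If $\tau=1$ then $J=J_0$. Otherwise $J_0^{1/\tau}\ge\sqrt{\rho_*}$, so $J\le J_0(1+\rho_*^{-1/2})^\tau$. In both cases $J\le(1+1/\lambda)J_0$.

We build a network with $N'=\mu J$ inputs, where $N\le N'\le4N$, and then delete the surplus inputs and outputs.

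*Balancing maps.* Let $Z=[\rho]^\tau$, and write $z_{\ge t}=(z_t,\dots,z_\tau)$ for $z\in Z$. There are maps $\Gamma_1,\dots,\Gamma_d:Z\to Z$ such that:

- (E1) For each $z$, at most $(1+\delta)d$ pairs $(x,j)$ satisfy $\Gamma_j(x)=z$.
- (E2) For all $t\in[\tau]$, all $S\subseteq Z$ with $|S|=\rho^{\tau-t}$, and all $A\subseteq[\rho]^{\tau-t+1}$, the fraction of pairs $(x,j)\in S\times[d]$ with $\Gamma_j(x)_{\ge t}\in A$ is at most $|A|/\rho^{\tau-t+1}+\delta$.

To see this, choose all the values independently and uniformly. By Chernoff's bound, (E1) fails with probability at most $Je^{-\delta^2d/3}$. For each $t$ there are at most $J^{|S|}$ sets $S$ and $2^{\rho|S|}$ sets $A$. By Hoeffding's inequality, (E2) fails for this $t$ with probability at most $(J\,2^\rho e^{-2\delta^2d})^{|S|}$. Since $\delta^2d\ge\rho_*\ge\rho$ and $\log J\le\lambda^4+2$, the total failure probability is at most $(\tau+1)Je^{-\rho_*/3}<1$.

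*Main network.* Take an entry layer and layers $0,\dots,\tau$ of large switches, each layer indexed by $Z$.

- Entry switch $x$ receives $\mu$ inputs. For each $j\in[d]$, it has a bundle of $\lceil\mu/d\rceil$ parallel edges to switch $\Gamma_j(x)$ of layer 0.
- Each switch of layer $t-1$ has a bundle of $\lceil\mu/\rho\rceil$ edges to each of the $\rho$ switches of layer $t$ whose index agrees with its own outside coordinate $t$.
- Each switch of layer $\tau$ feeds $\mu$ outputs.

By (E1), all in-degrees and out-degrees are at most $(1+\delta)(\mu+d)\le r$. The number of large switches is

$$(\tau+2)J\le\left((1+O(\varepsilon(r)))\frac{\log N}{\lambda}+3\right)\left(1+\frac1\lambda\right)\left(\frac N\mu+1\right).$$

This has the stated form because $(\log N)/\lambda\le N/r$.

*Routing most requests.* A bijection from inputs to outputs gives $N'$ requests. Consider a request from entry switch $x$ to final switch $y$. It picks $j\in[d]$ uniformly and independently, and moves to $z=\Gamma_j(x)$. In layer $t$ it visits the switch $(y_1,\dots,y_t,z_{t+1},\dots,z_\tau)$.

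The bundle that it uses to enter layer $t$ corresponds to the pair $(u,w)=((y_1,\dots,y_t),z_{\ge t})$. Let $\nu_{u,w}$ be the expected load of this bundle.

Fix $t$ and $u$. There are $\mu\rho^{\tau-t}$ requests whose destination has prefix $u$, and at most $\mu$ of them start at any entry switch. Their numbers at the entry switches, divided by $\mu$, form a vector in $[0,1]^Z$ with sum $\rho^{\tau-t}$. Such a vector is a convex combination of indicator vectors of sets of size $\rho^{\tau-t}$. So (E2) gives, for every $A$,

$$\sum_{w\in A}\nu_{u,w}\le|A|\,\mu/\rho+\delta\mu\rho^{\tau-t}.$$

Take $A=\{w:\nu_{u,w}>\mu/\rho\}$ and sum over $u$. The amounts by which the expected loads in this layer exceed $\mu/\rho$ total at most $\delta N'$.

Each load is a sum of independent indicator variables, so its expected absolute deviation is at most $\sqrt{\nu_{u,w}}$. The layer has $J\rho$ bundles, and their expected loads sum to $N'$. By the Cauchy–Schwarz inequality, the expected deviations total at most

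$$\sqrt{J\rho N'}=N'\sqrt{\rho/\mu}\le\delta N'.$$

The $Jd$ bundles leaving the entry layer each have expected load $\mu/d$. Their expected deviations likewise total at most $N'\sqrt{d/\mu}\le\delta N'$.

For some outcome, the total excess of the loads over the bundle sizes is therefore at most $(2\tau+1)\delta N'\le N'/\lambda^4$. After setting aside at most that many requests, we can give the others edge-disjoint paths.

*Routing the other requests.* Let $N''=\lceil N'/\lambda^4\rceil$. Subdivide each input edge and each output edge by a new switch. From the new input switches to the new output switches, add a bypass made of three parts in series: a superconcentrator with $N'$ inputs, a Beneš $N''$-network, and a second superconcentrator with $N'$ inputs. The Beneš network joins $N''$ outputs of the first superconcentrator to $N''$ inputs of the second.

The superconcentrators connect the sources and destinations of any set of at most $N''$ requests to the Beneš network, which matches them correctly. The new switches have degree at most 20. Their total in-degree is $O(N'+N''\log2N'')=O(N)$. ∎

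*Proof of Lemma 1.* We may take $r_0$ to be large. If $\Delta<2r_0$, a Beneš network suffices. Otherwise, let $f(N)$ be the least cost of an $N$-network of degree at most $\Delta$, divided by $N$. For $r\ge2$, each input edge of an $r$-network ends at a switch, so $f(r)\ge1$.

In Lemma 9, replace each large switch by a cheapest $r$-network. The edges of the switch take the place of input and output edges of the copy, and unused input and output edges are deleted. The paths through the switch form a partial bijection, which the copy can route. For $r\ge r_0$ and $r<N\le2^{(\log r)^4}$, this gives

$$f(N)\le\left((1+c\,\varepsilon(r))\frac{\log N}{\log r}+2c\right)f(r).\tag{2}$$

Put $r_1=\lfloor\Delta/2\rfloor$ and $\lambda_1=\log r_1$. A single switch shows that $f(N)\le1$ for $N\le r_1$. So (2) with $r=r_1$ proves the lemma when $\log N\le\lambda_1^4$. Writing $g(N)=f(N)/\log N$, it also gives

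$$g(N)\le\frac{1+O(\varepsilon(\Delta))}{\log\Delta}\qquad\text{when }\lambda_1^2\le\log N\le\lambda_1^4.\tag{3}$$

If $\log N>\lambda_1^4$, take $r=\lceil2^{\sqrt{\log N}}\rceil$. Then $\lambda_1^2<\log r\le\frac12\log N$, and (2) gives

$$g(N)\le\bigl(1+O(\varepsilon(r))\bigr)g(r).$$

Repeat this step until the argument lies in the range of (3). The successive values of $\log r$ at least halve and stay above $\lambda_1^2$. The terms $\varepsilon(r)$ therefore sum to at most

$$\sum_{i\ge0}\frac{\log(2+2^i\lambda_1^2)}{2^i\lambda_1^2}=O(\varepsilon(\Delta)).$$

The accumulated factor is thus $1+O(\varepsilon(\Delta))$, and the bound in (3) extends to all larger $N$. ∎
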